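# Worst-Case Missing Patterns for Empirical VB, Partially Bayes and MAP: Can Missing Entries Make Local Search Fit Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

In empirical Bayesian matrix factorization, local search removes unnecessary components by driving their prior variances to zero. For a fully observed matrix, a comparison of analytic thresholds with the Marčenko–Pastur edge tells whether noise is removed. In this paper, we ask which pattern of missing entries is the worst for this purpose. We allow any pattern that contains a uniformly random one of polylogarithmic degree, and we treat all stationary points of any fixed rank. We find the exact asymptotic factor by which the assumed noise variance must exceed the true one so that no component survives on pure noise. For MAP estimation, and for variational Bayes (VB) under a degree condition, full observation is the worst case. The factors are $(1+\sqrt\alpha)^2/(2+2\alpha)$ and $1$, where $\alpha\le1$ is the aspect ratio. For partially Bayesian (PB) learning, full observation is the worst case exactly when $\alpha\ge1/4$. For thinner matrices, deleting entries can make PB fit noise more easily, and the worst factor is $9/8$.

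## 1 INTRODUCTION

Automatic relevance determination (ARD) (Neal, 1996) selects the rank of a factorization by estimating one prior variance for each component. For a fully observed matrix, the empirical VB solution is known analytically, and so are conditions for rank recovery (Nakajima et al., 2013, 2015). Nakajima and Sugiyama (2014) derived the non-trivial local solutions of the cheaper empirical PB and empirical MAP. They observed that the MAP threshold is never below the Marčenko–Pastur edge, whereas the PB threshold is below it.

The cheaper methods are meant for problems such as collaborative filtering, where entries are missing in a very uneven way. Each row then has its own posterior precision, and stationary points are no longer given by singular vectors. Nothing in the fully observed theory prevents a component from fitting noise in a favorable part of the matrix. Moreover, the local VB threshold lies exactly on the Marčenko–Pastur edge, so there is no margin to lose. This leads to our question: which missing pattern is the worst for ARD, and how bad is it?

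Existing results do not answer it. Sharp thresholds are known for spectral estimators under uniform sampling (Keshavan and Montanari, 2010), and for Bayes-optimal estimation with a known prior and inhomogeneous noise (Guionnet et al., 2022). Neither concerns the stationary points of a free energy with estimated hyperparameters. Cheng and Ge (2018) studied *semi-random* patterns, in which an adversary reveals additional entries. They showed that such patterns can create spurious local minima in nonconvex matrix completion, so conclusions drawn under uniform sampling need not carry over.

We determine the worst case over semi-random patterns for all three methods. The bounds cover every stationary point, with full posterior covariances for the rows, and assume no incoherence or boundedness of the solution. They therefore apply to any fixed point of local search, whatever the initialization.

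The main idea is to test the stationarity equations with weights that reduce the problem to a scalar inequality for each observed entry. For VB, this inequality is $s(3-s)^2\le4$ on $[0,2]$. The pattern does not appear in it.

## 2 BACKGROUND

In this section, we write down the stationarity equations and collect the known results that we use.

### 2.1 Matrix Factorization with Missing Entries

Let $V\in\mathbb R^{L\times M}$ be observed on a set $\Lambda$, and put $N=L+M$. We assume $L\le M$. The model is $V=BA^\top+\text{noise}$, with $A\in\mathbb R^{M\times H}$, $B\in\mathbb R^{L\times H}$, and assumed noise variance $\sigma^2$. The rows of $A$ and $B$ have independent priors $\mathcal N(0,C)$, where $C=\mathrm{diag}(c_1^2,\dots,c_H^2)$ is estimated. Using the same $C$ for both factors is the convention of Nakajima and Sugiyama (2014).

We regard $\Lambda$ as a bipartite graph. Its vertex classes $\mathcal A$ and $\mathcal B$ index the rows of $A$ and $B$. We write $j\sim i$ for adjacency and $\Delta$ for the maximum degree.

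Vertex $i$ has a posterior mean $x_i\in\mathbb R^H$, a covariance $S_i$, and a second moment $Q_i=x_ix_i^\top+S_i$. We put $\chi_i=1$ if the row is integrated out. If it is point-estimated, we put $\chi_i=0$ and $S_i=0$. VB integrates out both factors, PB the larger factor $A$, and MAP neither. The number $N_0$ of point-estimated vertices is thus $0$, $L$, and $N$, respectively.

Up to a constant, the free energy is given by

$$2F=\frac1{\sigma^2}\sum_{ij\in\Lambda}\big(\mathrm{tr}(Q_iQ_j)-2V_{ij}x_i^\top x_j\big)+\sum_i\big(\mathrm{tr}(C^{-1}Q_i)+\log\det C\big)-\sum_{i:\chi_i=1}\log\det S_i.\tag{1}$$

### 2.2 Stationary Points and the Critical Noise Level

After rescaling to $\sigma=1$, the stationarity equations are

$$D_ix_i=\sum_{j\sim i}V_{ij}x_j,\qquad\text{where }D_i=C^{-1}+\sum_{j\sim i}Q_j,\tag{2}$$

$$S_i=\chi_iD_i^{-1},\qquad Nc_h^2=\sum_i(Q_i)_{hh}.\tag{3}$$

A stationary point always means a solution with all $c_h>0$. If local search prunes some components, the survivors solve the same equations with a smaller $H$.

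We study pure noise: $V_{ij}=\sigma_*g_{ij}$, where the $g_{ij}$ are independent standard Gaussians, independent of $\Lambda$. The *critical noise level* $\sigma_c$ is the supremum of all $\sigma$ for which a stationary point exists with some number of components between $1$ and $H$. For $\sigma>\sigma_c$, no fixed point of local search retains a component. This includes values of $\sigma$ chosen from the data.

### 2.3 The Fully Observed Case

**Proposition 1** (Nakajima et al., 2013; Nakajima and Sugiyama, 2014) *Let all entries be observed, and let $H=1$. A stationary point exists if the largest singular value of $V$ exceeds the following threshold, and none exists if it is below the threshold:*

$$\underline\gamma^{\rm VB}=\sigma(\sqrt L+\sqrt M),\qquad \underline\gamma^{\rm PB}=\sigma\sqrt{N+\sqrt{2LM+L^2}},\qquad\underline\gamma^{\rm MAP}=\sigma\sqrt{2N}.$$

The VB threshold here is the one for local solutions, which is smaller than the one for the global solution.

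### 2.4 Tools

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$ for the positive semidefinite order.

**Proposition 2** (Lehner, 1999; Bandeira et al., 2023) *Let $Z=\sum_eg_eZ_e$, with deterministic symmetric $d\times d$ matrices $Z_e$, $d\ge2$, and independent standard Gaussians $g_e$. Put*

$$\varsigma^2=\Big\|\sum_eZ_e^2\Big\|,\qquad v^2=\sup_{\|G\|_{\rm Fro}\le1}\sum_e\mathrm{tr}(Z_eG)^2.$$

*For each deterministic $K\succ0$, with probability at least $1/2$,*

$$Z\preceq K+\sum_eZ_eK^{-1}Z_e+O\big(\sqrt{\varsigma v}\,(\log d)^{3/4}\big)I.$$

This is the spectral concentration theorem of Bandeira et al. (2023), applied to $Z-K-\sum_eZ_eK^{-1}Z_e$. By Lehner's formula, the free model of that matrix is nonpositive.

**Proposition 3** (Bandeira and van Handel, 2016) *Let an $L\times M$ matrix have independent standard Gaussian entries on a pattern with degrees at most $\Delta$, and zeros elsewhere. If $\Delta\ge\log N$, its norm is $O(\sqrt\Delta)$ with probability at least $1-1/N$.*

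**Proposition 4** (Warren, 1968; Pollack and Roy, 1993) *Any $s$ polynomials of degree at most $d$ in $r$ real variables realize at most $(O(sd))^r$ sign patterns.*

## 3 THEORETICAL ANALYSIS

### 3.1 Worst-Case Noise Levels

We call $\Lambda$ *$p$-semi-random* if it contains a set $\Lambda_0$ that includes each entry independently with probability $p$. The other entries are arbitrary and may depend on $\Lambda_0$. Independent sampling with arbitrary probabilities $p_{ij}\ge p$ is a special case.

Define

$$\varphi(m)=\frac{(1+m)^2}{1+m^2+\sqrt{1+2m^2}},$$

and assign to each method a factor $\rho$ and an imbalance parameter $\nu$:

| Method | $\rho$ | $\nu$ |
|---|---|---|
| VB | $1$ | $N\Delta/\lvert\Lambda\rvert$ |
| PB | $\varphi\big(\min(\sqrt{M/L},\,2)\big)$ | $N/L$ |
| MAP | $(\sqrt L+\sqrt M)^2/(2N)$ | $1$ |

We obtain the following theorems, which are proved in Section 4.

**Theorem 1** *For each $H$ there is a constant $k$ with the following property. Let $N\ge k$ and $pN\ge(\log N)^{32}$, and put $\delta=(pN)^{-1/32}$. Let $\Lambda$ be $p$-semi-random. With probability at least $1-k/N$, each of the three methods satisfies*

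$$\sigma_c\le\frac{\sqrt\rho\,\sigma_*}{1-k\nu\delta}\qquad\text{whenever }k\nu\delta<1.\tag{4}$$

**Theorem 2** *Fix $H$, and let $N\to\infty$ with $L/M\to\alpha\in(0,1]$. Then $\sigma_c^2/\sigma_*^2-\rho\to0$ in probability in each of the following cases:*

1. *All entries are observed, and the method is VB, MAP, or PB with $\alpha\ge1/4$.*
2. *The method is PB with $\alpha<1/4$, and $\Lambda$ is the union of $\Lambda_0$ and $4L$ complete columns, where $p\to0$ and $pN\ge(\log N)^{32}$.*

### 3.2 Behavior of the Three Methods

Suppose that $L/M\to\alpha>0$. For PB and MAP, $\nu$ is bounded, so the theorems identify the worst case over all semi-random patterns. For VB, we need the ratio of the maximum degree to the average degree to be $o((pN)^{1/32})$. This holds for every semi-random pattern if $p\gg N^{-1/33}$, since $\nu=O(1/p)$ with high probability. We have not optimized the exponents.

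VB is therefore exactly critical under full observation, and no pattern in this class raises its critical level. For MAP, the safety margin of a fully observed rectangular matrix is preserved under every semi-random pattern.

PB behaves differently. The Cauchy–Schwarz inequality gives $3\sqrt{1+2m^2}\ge1+4m$, and hence

$$9\big(1+m^2+\sqrt{1+2m^2}\big)-8(1+m)^2\ge(m-2)^2.$$

So $\varphi$ has the unique maximum $\varphi(2)=9/8$. By Proposition 1, the factor under full observation with $H=1$ is $\varphi(\alpha^{-1/2})$, which tends to $1$ for thin matrices. Deleting entries can raise it to $9/8$, but no higher. For example, at $\alpha=1/100$ the factor rises from $1.051$ to $1.125$. Thus the fully observed PB threshold is unsafe under uneven sampling, while any fixed variance inflation above $9/8$ is safe for all $\alpha$.

## 4 PROOFS

We rescale so that $\sigma=1$ and $V=\tau g$, where $\tau=\sigma_*/\sigma$. In Sections 4.1–4.5, constants in $O(\cdot)$ depend only on $H$, and $N$ is large. Note that $N^{-1/32}\le\delta\le1/\log N$ and $\rho\ge1/2$. By a union bound, it suffices to treat exactly $H$ components.

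### 4.1 An Identity for ARD

Put

$$Y=\sum_ix_i^\top D_ix_i,\qquad W=\sum_{ij\in\Lambda}\mathrm{tr}(Q_iQ_j).$$

**Lemma 1** *Every solution of (3) satisfies*

$$Y=2W+N_0H,\qquad\sum_{j\sim i}\mathrm{tr}(D_i^{-1}Q_j)\le H.\tag{5}$$

*A stationary point also satisfies $W\le\tau^2\|g\|_{\rm Fro}^2$, where $g$ is set to zero outside $\Lambda$.*

(Proof) By (3), $\sum_i\mathrm{tr}(D_iQ_i)$ equals both $Y+(N-N_0)H$ and $NH+2W$. The inequality in (5) follows from $\sum_{j\sim i}Q_j\preceq D_i$. Finally, (2) gives

$$2W\le Y=2\tau\sum_{ij\in\Lambda}g_{ij}x_i^\top x_j\le2\tau\|g\|_{\rm Fro}\sqrt W.\qquad\square$$

We will show that noise can only support $Y\le\tau\sqrt\rho\,(2W+N_0H)$, up to a small error. This is incompatible with (5) when $\tau\sqrt\rho<1$.

### 4.2 An Inequality for a Single Entry

For $q,q'\in(0,1]$, define

$$\Phi(q,q')=\frac{qq'}8\big(2+\beta(1-q)+\beta'(1-q')\big)^2\left(\frac1{\beta q+\mu}+\frac1{\beta'q'+\mu'}\right).$$

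The variables $q$ and $q'$ will be the fractions of the second moment carried by the means at the two ends of an edge. We write $(\beta_i,\mu_i)=(\beta,\mu)$ on $\mathcal A$ and $(\beta_i,\mu_i)=(\beta',\mu')$ on $\mathcal B$.

**Lemma 2** *For each method, the parameters can be chosen so that $0\le\beta_i\le2\chi_i$, $\mu_i\ge0$, $\beta_i+\mu_i>0$, and*

$$\sum_i\mu_i=N_0,\qquad\Phi\le\rho\ \text{ on }(0,1]^2.$$

(Proof) For VB, take $\beta=\beta'=2$ and $\mu=\mu'=0$. With $s=q+q'$,

$$\Phi=\frac{s(3-s)^2}4=1-\frac{(s-1)^2(4-s)}4\le1.$$

For MAP, take $\beta=\beta'=0$ and $\sqrt M\mu=\sqrt L\mu'=N/(\sqrt L+\sqrt M)$. Then $M\mu+L\mu'=N$ and $\Phi=qq'\rho$.

For PB, let $m=\min(\sqrt{M/L},2)$ and $q_0=(1+2m^2)^{-1/2}$. Take

$$\beta=\frac2{1+q_0},\qquad\mu=\frac1{q_0m(1+m)}-\beta q_0,\qquad\beta'=0,\qquad\mu'=\frac1{q_0(1+m)}.$$

The condition $\mu\ge0$ reads $1+\sqrt{1+2m^2}\ge2m$. It holds for $m\le2$, with equality at $m=2$. Since $\beta q_0^2m^2=1-q_0$, we have $m^2\mu+\mu'=1$. Hence $M\mu+L\mu'=L$, both when $M\le4L$ and when $M>4L$.

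Next,

$$\Phi(q,q')\le\Phi(q,1)=\frac{\beta^2}8(2+q_0-q)^2\,\ell(q),\qquad\ell(q)=\frac q{\beta q+\mu}+\frac q{\mu'}.$$

The function $\ell$ is positive and concave, so $\Phi(q,1)$ is log-concave. Substitution gives

$$\ell(q_0)=q_0^2(1+m)^2,\qquad\ell'(q_0)=q_0(1+m)^2(1-\beta q_0^2m^2)=\ell(q_0).$$

The logarithmic derivative of $\Phi(q,1)$ therefore vanishes at $q_0$. The maximum is $2q_0^2(1+m)^2/(1+q_0)^2=\varphi(m)$. $\square$

### 4.3 Short Records of Stationary Points

Proposition 2 requires deterministic coefficients, whereas the precisions $D_i$ depend on the noise. We now show that the information needed about them has only $\exp(o(N))$ possible values. The first lemma is where the random part of the pattern is needed.

**Lemma 3** *Let $\zeta=\delta^{10}$. With probability at least $1-e^{-N}$, the pattern has the following property. Suppose that $H\times H$ matrices $G_i\succeq0$ satisfy $\sum_{ij\in\Lambda}\mathrm{tr}(G_iG_j)\le4HN$. Then at most $\zeta N$ vertices can be removed so that $\mathrm{tr}(G_iG_j)\le\zeta$ for all remaining $i\in\mathcal A$ and $j\in\mathcal B$.*

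(Proof) By Proposition 4, there are $\exp(O(N\log N))$ sets of the form

$$\{(i,j)\in\mathcal A\times\mathcal B:\mathrm{tr}(G_iG_j)>\zeta/H^2\}.$$

We have $p\zeta^2N^2=\delta^{-12}N$. By the Chernoff and union bounds, with the stated probability, each such set of size at least $\zeta^2N^2/(16H^4)$ has at least a fraction $p/2$ of its pairs in $\Lambda_0$.

Take a maximal matching $(i_a,j_a)_{a\le r}$ among all pairs, observed or not, with $\mathrm{tr}(G_iG_j)>\zeta$. If $2r\le\zeta N$, remove its vertices.

Otherwise, consider the nonnegative $r\times r$ matrix with entries $\mathrm{tr}(G_{i_a}G_{j_b})$. Its rank is at most $H^2$. Each principal submatrix of order $H^2+1$ is singular, hence not strictly diagonally dominant, and so has an off-diagonal entry above $\zeta/H^2$. Averaging over these submatrices, the number of such entries is at least

$$\frac{r(r-1)}{H^2(H^2+1)}\ge\frac{\zeta^2N^2}{16H^4}.$$

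Thus $\sum_{ij\in\Lambda}\mathrm{tr}(G_iG_j)\ge p\zeta^3N^2/(32H^6)=\delta^{-2}N/(32H^6)$, which exceeds $4HN$. This is a contradiction. $\square$

From now on, fix a pattern with this property. Call $\theta=((x_i,S_i)_i,C)$ *admissible* if it satisfies (3) and $W\le2N^2$. This notion does not involve $g$.

**Lemma 4** *To each admissible $\theta$ we can assign a set $J$ of exceptional vertices and, for each remaining (regular) vertex $i$, symmetric matrices $R_i\succ0$ and $\Gamma_i$, with the following properties. Write $z_i=R_i^{-1}x_i$ and $E_{ij}=R_iR_j$, and let $\sum'$ denote a sum over regular vertices. For regular $i$:*

*(a) $\sum_{j\sim i}\mathrm{tr}(R_iQ_jR_i)\le2H$. Also, $\sum_i'\|z_i\|^2\le2Y+2HN$.*

*(b) $\|E_{ij}\|_{\rm Fro}^2\le\delta^{10}$ for regular $j\sim i$, and $\sum'_{j\sim i}\|E_{ij}\|_{\rm Fro}^2\le\delta^{-3}$. Also, $\sum_i'\sum'_{j\sim i}\|E_{ij}\|_{\rm Fro}^2\le8HN$.*

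*(c) $\|R_iD_iR_i-I\|\le\delta$ if $\chi_i=1$.*

*(d) $\|\sum'_{j\sim i}R_iQ_jR_i-\Gamma_i\|\le\delta$.*

*The record consists of $J$, $\lceil Y\rceil$, and the entries of the following objects, rounded down to multiples of $N^{-10}$:*

- *$\Gamma_i$, for regular vertices;*
- *$E_{ij}$, for edges with two regular ends;*
- *$u_{ij}=R_ix_j$, for edges with $i\notin J$ and $j\in J$;*
- *$w_{ij}=x_i^\top x_j$, for edges within $J$.*

*The assignment can be made so that only $\exp(O(\delta^2N))$ records occur.*

(Proof) *Removing large contributions.* Apply Lemma 3 with $G_i=D_i^{-1}$ on one side and $G_j=Q_j$ on the other, and again with the sides exchanged. This is allowed by (5). We obtain a set $J_0$ of size at most $2\zeta N$ such that $\mathrm{tr}(D_i^{-1}Q_j)\le\zeta$ for adjacent $i,j\notin J_0$.

*Sampling.* We use Maurey's empirical method (Pisier, 1981). Put each vertex outside $J_0$ into a set $J'$ independently with probability $\delta^3$, and let

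$$\widehat D_i=C^{-1}+\sum_{j\sim i,\,j\in J_0}Q_j+\delta^{-3}\sum_{j\sim i,\,j\in J'}Q_j.$$

This is an unbiased estimate of $D_i$. For $i\notin J_0$,

$$\mathbb E\big\|D_i^{-1/2}\widehat D_iD_i^{-1/2}-I\big\|_{\rm Fro}^2\le\delta^{-3}\sum_{j\sim i,\,j\notin J_0}\big(\mathrm{tr}(D_i^{-1}Q_j)\big)^2\le H\delta^7.$$

By Markov's inequality, we can choose $J'$ of size $O(\delta^3N)$ and $J_1\supseteq J_0$ of size $O(\delta^5N)$ such that

$$(1-\delta)\widehat D_i\preceq D_i\preceq(1+\delta)\widehat D_i\qquad(i\notin J_1).\tag{6}$$

*Choosing coordinates.* For $i\notin J_1$, define

$$R_i^{-2}=\widehat D_i+(1-\chi_i)\sum_{j\sim i,\,j\notin J_1}\widehat D_j^{-1}.$$

Then $R_i^2\preceq\widehat D_i^{-1}\preceq2D_i^{-1}$. Together with (5) and (6), this gives (c) and the first part of (a). The second part follows from

$$\sum_{i\notin J_1}\|z_i\|^2\le2Y+2\sum_j\sum_{i\sim j}x_i^\top D_j^{-1}x_i\le2Y+2HN.$$

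For $i\in\mathcal B\setminus J_1$, we have $\sum_{j\sim i,\,j\notin J_1}\mathrm{tr}(R_i^2R_j^2)\le4H$. For VB, this follows from $R_j^2\preceq2S_j\preceq2Q_j$. For PB and MAP, it follows from $\sum_{j\sim i,\,j\notin J_1}R_j^2\preceq R_i^{-2}$.

We may therefore apply Lemma 3 with $G_i=R_i^2$ outside $J_1$ and $G_i=0$ on $J_1$. Let $J$ consist of $J_1$, the removed vertices, and the vertices with $\sum_{j\sim i,\,j\notin J_1}\|E_{ij}\|_{\rm Fro}^2>\delta^{-3}$. Then $|J|=O(\delta^3N)$, and (b) holds. Property (d) follows from (6) with

$$\Gamma_i=R_i\Big(\widehat D_i-C^{-1}-\sum_{j\sim i,\,j\in J}Q_j\Big)R_i.$$

*Counting.* There are $N^{O(\delta^3N)}$ choices of $(J_0,J_1,J,J',\lceil Y\rceil)$. Fix one, and collect $C^{-1}$ and $(x_j,Q_j)_{j\in J\cup J'}$ in a vector $\omega$ of dimension $O(\delta^3N)$.

Each $\widehat D_i$ is linear in $\omega$, and each $R_i^{-2}$ is rational in $\omega$ of degree $O(N)$. Every recorded number is $O(N)$ in size. It is obtained by applying one of finitely many semialgebraic functions, depending only on $H$, to $O(1)$ rational functions of $\omega$ of degree $O(N)$.

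Apply quantifier elimination to these fixed functions. The comparison of a recorded number with a grid point is then decided by the signs of $O(1)$ polynomials in $\omega$ of degree $O(N)$. There are $N^{O(1)}$ comparisons. Proposition 4 gives $N^{O(\delta^3N)}$ records, and $\delta\log N\le1$ completes the count. $\square$

### 4.4 The Main Estimate

**Lemma 5** *Fix $t\in(0,1)$ and put $\tau_0=t/\sqrt\rho$. With probability at least $1-2e^{-\delta^2N}$, for every $\tau\le\tau_0$, every stationary point satisfies*

$$(1-t)Y\le O(\delta)(N+Y).\tag{7}$$

*The constant does not depend on $t$.*

(Proof) The event $\|g\|_{\rm Fro}\le N$ fails with probability at most $e^{-N^2/8}$. On this event, all the stationary points in question are admissible, by Lemma 1.

**Step 1: Conditioning on a record.** Fix one of the records in Lemma 4, and put $n=N+\lceil Y\rceil$. Let $\Theta$ be the set of all tuples $(\theta,(R_i),(\Gamma_i))$ that have this record, have $\theta$ admissible, and satisfy (a)–(d). Let $\mathcal G$ be the event that $\|g\|_{\rm Fro}\le N$ and some member of $\Theta$ is stationary for some $\tau\le\tau_0$.

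For a sufficiently large constant $k_0$, the records with $\mathbb P(\mathcal G)<e^{-k_0\delta^2N}$ have total probability at most $e^{-\delta^2N}$. Since the record determines $Y$ to within $1$, it suffices to prove (7) under the assumption

$$\mathbb P(\mathcal G)\ge e^{-k_0\delta^2N}.\tag{8}$$

All the conditions involved are semialgebraic. We can therefore select $\tau$ and a stationary member of $\Theta$ measurably on $\mathcal G$. Write $\langle\cdot\rangle$ for the expectation conditional on $\mathcal G$.

From here on, $E_{ij}$, $u_{ij}$, $w_{ij}$ and $\Gamma_i$ denote their values at one fixed member of $\Theta$, so they are deterministic. Their values at other members differ by $O(N^{-10})$. Since $\sum'\|z_i\|^2=O(N^2)$, this replacement costs $O(\delta)$ in the bounds for a single vertex and $O(1)$ in the sums over the graph below. We absorb these errors.

For regular $i$, put $P_i=z_iz_i^\top+\chi_iI$, and define the deterministic matrices

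$$X_i=\langle z_iz_i^\top\rangle+\delta I,\qquad\bar P_i=X_i+\chi_iI,$$

$$T_i=I+\beta_i\bar P_i^{-1},\qquad K_i=\beta_i\bar P_i^{-1}+t\mu_iX_i^{-1}.$$

These four matrices commute, $\|T_i\|\le3$, and $K_i\succ0$.

**Step 2: Testing the stationarity equations.** Multiply (2) from the left by $z_i^\top T_iR_i$ at regular vertices and by $x_i^\top$ at exceptional vertices, and sum. The right-hand side becomes $\tau\sum_{e\in\Lambda}g_ef_e(z)$, where

$$f_{ij}(z)=\begin{cases}z_i^\top(T_iE_{ij}+E_{ij}T_j)z_j&\text{if }i,j\notin J,\\ z_i^\top(T_i+I)u_{ij}&\text{if }i\notin J,\ j\in J,\\ 2w_{ij}&\text{if }i,j\in J.\end{cases}$$

By (c), a regular vertex contributes $x_i^\top D_ix_i+\beta_iz_i^\top\bar P_i^{-1}z_i$ to the left-hand side, with an error of at most $2\delta\chi_i\|z_i\|^2$. Every contribution is nonnegative, because $x_i^\top D_ix_i\ge(1-\delta)\chi_i\|z_i\|^2$. We may thus increase $\tau$ to $\tau_0$, and obtain

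$$Y+{\sum_i}'\beta_iz_i^\top\bar P_i^{-1}z_i\le\tau_0\sum_eg_ef_e(z)+O(\delta n).\tag{9}$$

We also have $|z_i^\top T_iR_ix_j|\le3\|z_i\|\|R_ix_j\|$ and $\sum w_{ij}^2=O(n)$. Hence (a) gives, throughout $\Theta$,

$$\sum_ef_e(z)^2=O(n).\tag{10}$$

**Step 3: Bounding the noise.** Add one scalar coordinate, indexed by $0$, and put $\tilde z=(\sqrt n,z)$. Then $f_e(z)=\tilde z^\top Z_e\tilde z$ for a symmetric matrix $Z_e$ supported on one block and its transpose. In the three cases above, this block is

- $(T_iE_{ij}+E_{ij}T_j)/2$ at position $(i,j)$;
- $(T_i+I)u_{ij}/(2\sqrt n)$ at position $(i,0)$;
- $2w_{ij}/n$ at position $(0,0)$.

Each $Z_e^2$ is block diagonal, so (a) and (b) give $\varsigma^2=O(\delta^{-3})$. The parameter $v^2$ is at most the largest sum of $\|Z_e\|_{\rm Fro}^2$ over edges that share a position. Hence $v^2=O(\delta^{10}+1/N)=O(\delta^{10})$. The error term in Proposition 2 is therefore $O(\delta^{7/4}(\log N)^{3/4})=O(\delta)$.

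Apply Proposition 2 to $\tau_0\sum_eg_eZ_e$ with $K=\mathrm{diag}(\delta,(K_i)_i)$, and evaluate at $\tilde z$, for which $\|\tilde z\|^2=O(n)$. By (10), coordinate $0$ contributes at most

$$\delta n+\frac{\tau_0^2}{\delta n}\sum_ef_e(z)^2=O(\delta n).$$

To express the other contributions, define

$$\Psi(z)=\frac14\sum_e{\sum_{i\in e}}'(\nabla_{z_i}f_e)^\top K_i^{-1}(\nabla_{z_i}f_e),$$

$$\Xi(g)=\sup_\Theta\Big\{\tau_0\sum_eg_ef_e(z)-{\sum_i}'z_i^\top K_iz_i-\tau_0^2\Psi(z)\Big\}.$$

We have shown that $\Xi\le O(\delta n)$ with unconditional probability at least $1/2$. By (10), $\Xi$ is $O(\sqrt n)$-Lipschitz. Gaussian concentration and (8) give

$$\langle\Xi\rangle\le O(\delta n)+O(\sqrt n)\big(1+\sqrt{k_0\delta^2N}\big)=O(\delta n).$$

Now take the conditional expectation of (9). The terms $\beta_iz_i^\top\bar P_i^{-1}z_i$ cancel. Since $\langle z_i^\top X_i^{-1}z_i\rangle\le H$ and $\sum_i\mu_i=N_0$, we get

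$$\langle Y\rangle\le tN_0H+\tau_0^2\langle\Psi\rangle+O(\delta n).\tag{11}$$

**Step 4: Applying the single-entry inequality.** Take an edge with regular ends $i\in\mathcal A$ and $j\in\mathcal B$. Use an eigenbasis of $X_i$ at $i$ and an eigenbasis of $X_j$ at $j$. Write $\bar P_i=\mathrm{diag}(\pi_a)$ and $X_i=\mathrm{diag}(q_a\pi_a)$, with $q_a\in(0,1]$, and use primes at $j$. Then

$$T_i=\mathrm{diag}\big(1+\beta(1-q_a)\big),\qquad K_i^{-1}\preceq\frac1t\,\mathrm{diag}\Big(\frac{\pi_aq_a}{\beta q_a+\mu}\Big).$$

The $(a,b)$ entry of $T_iE_{ij}+E_{ij}T_j$ is $(2+\beta(1-q_a)+\beta'(1-q_b'))(E_{ij})_{ab}$. Since $\langle z_iz_i^\top\rangle\preceq X_i$, and likewise at $j$, the edge contributes to $\langle\Psi\rangle$ at most

$$\frac2t\sum_{a,b}\pi_a\pi_b'\,(E_{ij})_{ab}^2\,\Phi(q_a,q_b')\le\frac{2\rho}t\,\mathrm{tr}(\bar P_iE_{ij}\bar P_jE_{ij}^\top).$$

An edge with $i\in\mathcal A\setminus J$ and $j\in J$ contributes at most

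$$\frac2t\sum_a\pi_a\,(u_{ij})_a^2\,\Phi(q_a,1)\le\frac{2\rho}t\,u_{ij}^\top\bar P_iu_{ij}.$$

The same holds with the sides exchanged. Since $\tau_0^2\rho=t^2$, we obtain

$$\tau_0^2\langle\Psi\rangle\le2t\bar W,\qquad\bar W=\sum\mathrm{tr}(\bar P_iE_{ij}\bar P_jE_{ij}^\top)+\sum u_{ij}^\top\bar P_iu_{ij},\tag{12}$$

where the two sums run over these two kinds of edges.

**Step 5: Comparing $\bar W$ with $W$.** By (c),

$$(1-2\delta)Q_i\preceq R_iP_iR_i\preceq(1+2\delta)Q_i.\tag{13}$$

Together with (a) and (d), this gives, throughout $\Theta$,

$${\sum_{j\sim i}}'E_{ij}P_jE_{ij}^\top=\Gamma_i+O(\delta),\qquad\|\Gamma_i\|=O(1).\tag{14}$$

We have $\bar P_i=\langle P_i\rangle+\delta I$. By (a), (b) and (14), dropping the terms $\delta I$ changes $\bar W$ by $O(\delta N)$. Since $\Gamma_i$ is deterministic and $\sum'\mathrm{tr}\,P_i=O(n)$, two applications of (14) give

$$\begin{aligned}\sum\mathrm{tr}\big(\langle P_i\rangle E_{ij}\langle P_j\rangle E_{ij}^\top\big)&={\sum_{i\in\mathcal A}}'\mathrm{tr}(\langle P_i\rangle\Gamma_i)+O(\delta n)\\&=\Big\langle\sum\mathrm{tr}(P_iE_{ij}P_jE_{ij}^\top)\Big\rangle+O(\delta n).\end{aligned}$$

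By (13), each of $\mathrm{tr}(P_iE_{ij}P_jE_{ij}^\top)$ and $u_{ij}^\top P_iu_{ij}$ is at most $(1+O(\delta))\,\mathrm{tr}(Q_iQ_j)$, up to the rounding errors of Step 1. Hence $\bar W\le\langle W\rangle+O(\delta n)$.

Combining this with (11), (12) and (5), we have

$$\langle Y\rangle\le t\big(N_0H+2\langle W\rangle\big)+O(\delta n)=t\langle Y\rangle+O(\delta n),$$

which proves (7). $\square$

### 4.5 Proof of Theorem 1

We first show that stationary points satisfy

$$N=O(\nu Y).\tag{15}$$

For PB and MAP, this follows from $Y\ge N_0$.

For VB, we only need $\tau\le1$. With probability $1-O(1/N)$, we have $\Delta\ge\log N$ by the Chernoff bound, and $\|g\|=O(\sqrt\Delta)$ by Proposition 3. Since $Y=2W>0$, the means are not all zero. Moreover,

$$\|C\|^{-1}\sum_i\|x_i\|^2\le Y\le\tau\|g\|\sum_i\|x_i\|^2,$$

so $\|C\|^{-2}=O(\Delta)$.

The matrices $I-C^{-1/2}S_iC^{-1/2}$ are positive semidefinite. Their traces sum to

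$$\sum_i\mathrm{tr}\big(S_i(D_i-C^{-1})\big)\le2W.$$

Hence $S_i\succeq C/2$ at all but at most $4W$ vertices. At most $4W\Delta$ edges touch those vertices, and every other edge has $\mathrm{tr}(Q_iQ_j)\ge\|C\|^2/4$. Therefore

$$|\Lambda|\le4W\Delta+4W\|C\|^{-2}=O(\Delta Y),$$

which is (15).

Condition on $\Lambda$ and apply Lemma 5 with $t=1-k\nu\delta$. If a stationary point existed for some $\tau\le t/\sqrt\rho$, then (7), (15) and $\nu\ge1$ would give $k\nu\delta\le O(\nu\delta)$. This is false for large $k$, and (4) follows. $\square$

### 4.6 Proof of Theorem 2

In both cases $\nu$ is bounded and $\delta\to0$, so Theorem 1 gives the upper bounds. For the lower bounds, one component suffices.

Case 1 follows from Proposition 1, because the largest singular value of the full noise matrix is $(1+o(1))\,\sigma_*(\sqrt L+\sqrt M)$ in probability (Geman, 1980).

For Case 2, fix $\tau$ with $\tau^2>8/9$. We show that a local minimum exists with probability tending to one. Write $C=c^2=\xi/\sqrt L$.

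First keep only the $4L$ complete columns. A vertex of $\mathcal A$ without edges is optimized at $x_i=0$, $S_i=c^2$, and then contributes a constant to (1). Let $\gamma\sqrt L$ be the largest singular value of the observed block, so that $\gamma\to3\tau$. Put $\eta=c^2\sum_{j\in\mathcal B}x_j^2$. Minimizing (1) over the means and variances gives $L\psi(\xi)$ plus a term independent of $\xi$, where

$$\psi(\xi)=\log\xi+\min_{\eta\ge0}\Big\{4\log(1+\eta)-\frac{\gamma^2\eta}{1+\eta}+\frac\eta{\xi^2}\Big\}.$$

The minimizer $\eta$ is unique. As $\xi$ increases, $q=\eta/(1+\eta)$ runs monotonically through $[0,1-4/\gamma^2)$. The stationarity condition for $\eta$ gives

$$\xi\psi'(\xi)=1-\frac{2\eta}{\xi^2}=1-2(\gamma^2-4)q+2\gamma^2q^2.$$

At the midpoint of the range of $q$, this equals $1-(\gamma^2-4)^2/(2\gamma^2)$, which is negative for $\gamma^2>8$. It tends to $1$ as $\xi\to\infty$. So at $\gamma=3\tau$ there are constants $\xi_1<\xi_2<\xi_3$ with

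$$\psi(\xi_2)<\min\{\psi(\xi_1),\psi(\xi_3)\}.\tag{16}$$

Now add the remaining entries of $\Lambda_0$. With probability tending to one, they have maximum degree $O(pN)$, and by Proposition 3 their matrix $V'$ has norm $O(\sqrt{pN})=o(\sqrt L)$. We claim that they change the minimum of $2F$ at each of $\xi_1,\xi_2,\xi_3$ by $o(N)$.

For the upper bound, insert the previous minimizer. The new entries cost $O(pN)\,\eta=o(N)$.

For the lower bound, drop the new nonnegative terms $Q_iQ_j$, and use

$$-2\sum V'_{ij}x_ix_j\ge-\|V'\|\sum_iQ_i.$$

This replaces $c^{-2}$ by $c^{-2}-\|V'\|=(1-o(1))c^{-2}$ in the trace term. The same replacement in $N\log c^2$ costs $o(N)$. The claim follows from the continuity of $\psi$ in $(\xi,\gamma)$.

The free energy attains its minimum on the region $\xi_1\le\xi\le\xi_3$, since it is coercive in the means and the log-variances. By (16) and the claim, the minimizer has $\xi_1<\xi<\xi_3$, so it is a local minimum of (1). Hence $\sigma_c\ge\sigma_*/\tau$ with probability tending to one. Letting $\tau^2\downarrow8/9$ completes the proof. $\square$

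## 5 CONCLUSION

We determined how far a semi-random missing pattern can push local empirical Bayesian learning toward fitting noise. For MAP, and for VB under the degree condition, no such pattern is worse than full observation. For PB, the worst case is essentially a fully observed block with aspect ratio $\max(\alpha,1/4)$, and any fixed variance inflation above $9/8$ removes all spurious components.

The analysis concerns pure Gaussian noise and a fixed maximal rank. It does not establish rank recovery in the presence of a signal. That problem remains open here, as do patterns of bounded degree and the removal of the degree condition for VB.
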